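\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,booktabs}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\X}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\title{\LARGE\bf Sharp Two-Sided Bounds for the Initial Distribution Sensitivity of Constrained Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tercan and Ozay showed that a dual solution of a Constrained Markov Decision Process (CMDP) gives a linear upper bound on its optimal value at every initial distribution. We determine how accurate such bounds are. With $K$ constraints, $2K$ further solves give a parallel lower bound on a total variation ball of radius $d$. Averaged over the constraint thresholds, the two bounds are only $O(d^2)$ apart, independently of the number $n$ of states and without any nondegeneracy assumption. We then construct $N$ linear bounds with error $O(d\min\{N^{-1/K},nN^{-2/K}\})$, together with $N$ policies whose mixtures are exactly feasible and equally accurate. For fixed $K$ and Slater margin, this rate is optimal in $d$, $N$ and $n$ among all families of $N$ affine upper bounds.
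\end{abstract}

\section{Introduction}

A Constrained Markov Decision Process (CMDP) models an agent that maximizes its expected reward while keeping $K$ expected utilities above given thresholds \cite{altman}. These requirements are averaged over the initial state, so they couple the decisions made from different starting points. A shift in the initial distribution can therefore make an optimal policy suboptimal or infeasible, and one would like to measure the effect without solving the problem again.

Continuity properties of CMDPs are classical \cite{as}. Under Slater's condition the Lagrange multipliers are bounded, which gives estimates of first order in the size of a perturbation; see, e.g., \cite{vys} for perturbed thresholds. Tercan and Ozay \cite{to} derived three bounds for changes in the initial distribution, from duality, LP perturbation and concavity. Their duality bound \cite[Thm.~1]{to} is linear and was by far the tightest in their experiments. However, it is one-sided and comes with no error guarantee. Their lower bounds either require one solve per state or hold only near the nominal distribution (Section~\ref{sec:local}).

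Another route is to approximate the whole value function by affine pieces. For a Lipschitz concave function on a bounded convex subset of $\Real^D$, $N$ pieces achieve error $O(N^{-2/D})$ \cite{dudley,bi}. Sandwich algorithms compute approximations of this kind \cite{rote,lk}. As a function of the initial distribution, however, the value of a CMDP with $n$ states has $D=n-1$ variables, so this rate is very slow. Recent work also studies multiplicative approximation of LPs with parametric right-hand sides \cite{nrtw} and safe adaptation within a family of CMDPs \cite{nk}. To our knowledge, the accuracy that linear bounds can attain over a set of initial distributions has not been determined.

We determine it here, for the distributions within total variation distance $d$ of a nominal one. First, we make the duality bound two-sided at the price of $2K$ further solves, and show that its error is $O(d^2)$ on average over the thresholds (Theorems~\ref{thm:two} and~\ref{thm:avg}). Second, we construct $N$ linear bounds and $N$ policies that enclose the optimal value to within $O(d\,\omega)$, where
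\begin{equation}\label{eq:omega}
\omega=\omega(N,n)=\min\{N^{-1/K},\;nN^{-2/K}\},
\end{equation}
and to within $O(d^2\omega)$ on average (Theorem~\ref{thm:grid} and Corollary~\ref{cor:rate}). Third, we prove that the worst-case rate $d\,\omega$ and the $n$-independent average rate $d^2N^{-1/K}$ cannot be improved (Theorem~\ref{thm:lower}).

\section{Preliminaries}

This section fixes notation and collects the facts about duality that we use.

\subsection{Constrained Markov Decision Processes}

We consider a CMDP with a set $\X$ of $n$ states, finitely many actions, discount factor $\gamma\in[0,1)$, reward $r$, utilities $c_1,\dots,c_K$ and thresholds $\tau\in\Real^K$. After an affine change of units, $r$ and each $c_i$ take values in $[0,1-\gamma]$. The expected discounted sums $V_r^\pi(s)$ and $V_c^\pi(s)$ of a policy $\pi$ started at $s$ then lie in $[0,1]$ and $[0,1]^K$. For any vector $\beta\ge0$ we put $V_f^\pi(\beta)=\sum_s\beta(s)V_f^\pi(s)$. The optimal value at an initial distribution $\beta\in\Delta_\X$ is
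\[
V^*(\beta,\tau)=\max\{V_r^\pi(\beta):V_c^\pi(\beta)\ge\tau\},
\]
which is $-\infty$ if no policy is feasible. We omit $\tau$ when it is fixed. The \emph{regret} of a feasible policy is $V^*(\beta)-V_r^\pi(\beta)$. We say that $\beta$ has \emph{margin} $\xi>0$ if some policy satisfies $V_c^\pi(\beta)\ge\tau+\xi\one$.

Throughout, $\beta_0$ is a feasible nominal distribution, $0<d\le1$, and
\[
B_d=\{\beta\in\Delta_\X:\tfrac12\|\beta-\beta_0\|_1\le d\}.
\]
If $\beta\in B_d$ and the entries of $v$ lie in an interval of length $b$, then $|(\beta-\beta_0)^\top v|\le db$. We write $x_+$ and $x_-=(-x)_+$ for the positive and negative parts of a vector, $e_i$ for the unit vectors, and $[K]=\{1,\dots,K\}$.

\subsection{Linear Programming Duality}

The following facts are standard \cite{altman}. In terms of occupation measures $\rho$,
\[
V^*(\beta)=\max\{r^\top\rho: C\rho\ge\tau,\ \Psi\rho=\beta,\ \rho\ge0\}.
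\]
Here the rows of $C$ are the $c_i$, and $\Psi\rho=\beta$ are the discounted flow equations. A \emph{mixture}, which draws one of several policies at time zero, has the same values as some stationary policy.

For $\lambda\ge0$, let $W_\lambda\in\Real^n$ be the optimal value vector of the unconstrained MDP with reward $r+\lambda^\top c$. A policy that attains $W_\lambda$ at every state is called \emph{$\lambda$-greedy}. LP duality gives
\begin{equation}\label{eq:dual}
V^*(\beta)=\inf_{\lambda\ge0}U_\lambda(\beta),\quad
U_\lambda(\beta):=\beta^\top W_\lambda-\lambda^\top\tau,
\end{equation}
and the infimum is attained whenever it is finite. The function $U_\lambda(\beta)$ is convex in $\lambda$, and $V^*$ is concave in $(\beta,\tau)$. If $\beta$ has margin $\xi$, then
\begin{equation}\label{eq:slater}
U_\lambda(\beta)\ge\xi\|\lambda\|_1,
\end{equation}
so every minimizer in \eqref{eq:dual} has $\|\lambda\|_1\le1/\xi$.

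Let $\lambda_0$ be any minimizer for $\beta_0$. The duality bound of \cite{to} reads $V^*(\beta)\le\beta^\top W^*-\lambda_0^\top\tau$ for an optimal dual pair $(W^*,\lambda_0)$. Dual feasibility implies $W^*\ge W_{\lambda_0}$, and the two are equal if $\beta_0$ has full support. Thus $U_{\lambda_0}$ is that bound with the best choice of $W^*$.

\begin{lemma}\label{lem:shift}
For $\beta\in B_d$ and $\lambda,\lambda'\ge0$,
\[
U_\lambda(\beta)-U_{\lambda'}(\beta)\ge
U_\lambda(\beta_0)-U_{\lambda'}(\beta_0)-d\|\lambda-\lambda'\|_1 .
\]
\end{lemma}
\begin{proof}
Put $x=\lambda-\lambda'$. Since $V_c^\pi(s)\in[0,1]^K$, every entry of $W_\lambda-W_{\lambda'}$ lies in $[-\|x_-\|_1,\|x_+\|_1]$. This interval has length $\|x\|_1$.
\end{proof}

Call $(\lambda,\pi,\nu)$ a \emph{complementary triple} if $\lambda,\nu\in\Real^K$ are nonnegative, $\lambda^\top\nu=0$, and $\pi$ is $\lambda$-greedy. Its \emph{residual} is $F(\beta)=V_c^\pi(\beta)-\nu-\tau$. By the definition of $W_{\lambda'}$,
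\begin{equation}\label{eq:triple}
U_{\lambda'}(\beta)\ge V_r^\pi(\beta)+\lambda'^\top F(\beta)
\quad\text{for all }\lambda'\ge0,
\end{equation}
with equality at $\lambda'=\lambda$.

\section{Obtaining Two-Sided Bounds for $V^*(\beta)$}

We first bound the error of one dual solution. We then use several dual solutions, and finally show that the resulting rates are optimal.

\subsection{Bound from Threshold Perturbations}

The initial distribution can move in $n-1$ directions, while the thresholds can move in only $K$. It turns out that probing the thresholds is enough. For a step $t>0$, define
\begin{align*}
E_i(t)&=2V^*(\beta_0,\tau)-V^*(\beta_0,\tau+te_i)\\
&\qquad-V^*(\beta_0,\tau-te_i),\\
\Gamma(t)&=\frac1t\sum_{i=1}^K E_i(t).
\end{align*}
By concavity, $E_i(t)\ge0$. Computing $\Gamma(t)$ takes $2K$ further solves, all at $\beta_0$, and $\Gamma(t)$ is finite if $\beta_0$ has margin $t$.

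\begin{theorem}\label{thm:two}
Let $t\ge Kd$ and $\Gamma(t)<\infty$. Then every $\beta\in B_d$ is feasible, and
\begin{equation}\label{eq:two}
U_{\lambda_0}(\beta)-d\,\Gamma(t)\le V^*(\beta)\le U_{\lambda_0}(\beta).
\end{equation}
\end{theorem}
\begin{proof}
The upper bound follows from \eqref{eq:dual}. For the lower bound, fix $\lambda\ge0$ and put
\[
x=\lambda-\lambda_0,\qquad
\phi=U_\lambda(\beta_0)-U_{\lambda_0}(\beta_0)\ge0 .
\]
Applying \eqref{eq:dual} at the thresholds $\tau\pm u$ gives
\begin{align*}
V^*(\beta_0,\tau+u)&\le V^*(\beta_0,\tau)+\phi-\lambda^\top u,\\
V^*(\beta_0,\tau-u)&\le V^*(\beta_0,\tau)+\lambda_0^\top u .
\end{align*}
Add these inequalities and take $u=\pm te_i$, with the sign of $x_i$. This yields
\begin{equation}\label{eq:coord}
\phi\ge t|x_i|-E_i(t),\qquad i\in[K].
\end{equation}
Averaging over $i$,
\begin{equation}\label{eq:growth}
\phi\ge\frac tK\big(\|x\|_1-\Gamma(t)\big).
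\end{equation}
Since $\phi\ge0$ and $Kd/t\le1$, we get $\phi\ge(Kd/t)\phi\ge d(\|x\|_1-\Gamma(t))$. Lemma~\ref{lem:shift} now gives
\[
U_\lambda(\beta)-U_{\lambda_0}(\beta)\ge\phi-d\|x\|_1\ge-d\,\Gamma(t).
\]
Taking the infimum over $\lambda$ proves \eqref{eq:two}. In particular $V^*(\beta)$ is finite, so $\beta$ is feasible.
\end{proof}

Both sides of \eqref{eq:two} are affine in $\beta$. At a given threshold, the error of the duality bound can be of order $d$ (Section~\ref{sec:exact}). The next result shows that such thresholds are rare in every CMDP. Its proof is a one-dimensional instance of the principle that the slope of a convex function oscillates little on most small balls; see \cite{cdm} for a general form of that principle.

\begin{theorem}\label{thm:avg}
Let $\tau$ be uniformly distributed on an axis-parallel cube $Q$ of side $\ell$. Suppose that $\beta_0$ has margin $\xi+t$ at every threshold in $Q$, where $\xi>0$. Then
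\begin{equation}\label{eq:avg}
\Gamma(t)\le\frac K\xi\ \text{ on }Q,\qquad
\mathbb E\,\Gamma(t)\le\frac{Kt}{\xi\ell}.
\end{equation}
In particular, for $t=Kd$ and any measurable choice of $\lambda_0$,
\[
\mathbb E\max_{\beta\in B_d}\big[U_{\lambda_0}(\beta)-V^*(\beta,\tau)\big]
\le\frac{K^2d^2}{\xi\ell}.
\]
\end{theorem}
\begin{proof}
Fix all coordinates of $\tau$ except $\tau_i\in[b,b+\ell]$. Let $f(y)$ be the optimal value at $\beta_0$ when $\tau_i=y$, and put $g(y)=f(y)-f(y+t)$. For $y\le b+\ell$ we have
\[
0\le g(y)\le t/\xi.
\]
The first inequality holds because raising a threshold cannot increase the value. For the second, bound $f(y)$ by \eqref{eq:dual} with a multiplier that is optimal at $y+t$. By \eqref{eq:slater}, this multiplier has norm at most $1/\xi$.

Now $E_i(t)=g(\tau_i)-g(\tau_i-t)\le t/\xi$, and
\[
\int_b^{b+\ell}E_i(t)\,\mathrm d\tau_i
=\int_{b+\ell-t}^{b+\ell}g-\int_{b-t}^{b}g\le\frac{t^2}{\xi}.
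\]
Dividing by $t\ell$, averaging over the other coordinates and summing over $i$ proves \eqref{eq:avg}. The last claim follows from Theorem~\ref{thm:two}.
\end{proof}

The maximum is inside the expectation, so $\beta$ may be chosen after $\tau$ is known. Theorem~\ref{thm:two} itself involves no randomness: it certifies the error at the threshold actually in use.

\subsection{Bound from a Primal--Dual Grid}

We next reduce the error by storing several dual solutions. A plain grid of multipliers is a familiar device (e.g., \cite{vys}) and gives upper bounds with error of order $N^{-1/K}$. To obtain the faster rate in \eqref{eq:omega}, as well as feasible policies, we place the grid on a weighted sum of the multiplier and the residual. This is Minty's parametrization of a monotone graph \cite{minty}, computed by augmented Lagrangian steps \cite{rock}. It plays the role of the nearest-point map in \cite{dudley,bi}. One grid will serve all of $B_d$ because we build it for an enlarged initial measure.

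Fix a center $\lambda_c\ge0$, a radius $R>0$ and an integer $k\ge2$. Put $m=n$ if $k\ge n$, and $m=1$ otherwise. Define
\begin{gather*}
\mu=\beta_0+\frac{md}{n}\one,\qquad \alpha=2md,\qquad \kappa=R/\alpha,\\
Z=\{-2+4j/k:j=0,\dots,k\}^K .
\end{gather*}
For $z\in Z$, let $q_z(\rho)=\lambda_c+Rz+\kappa(\tau-C\rho)$, and let $\rho_z$ solve the convex quadratic program
\begin{equation}\label{eq:qp}
\max_{\rho\ge0,\ \Psi\rho=\mu}\ r^\top\rho-\frac1{2\kappa}\|q_z(\rho)_+\|_2^2 .
\end{equation}
Its feasible set is nonempty and compact. Let $\pi_z$ be the policy of $\rho_z$, and set
\[
\lambda_z=q_z(\rho_z)_+,\qquad \nu_z=q_z(\rho_z)_-/\kappa.
\]
These data do not depend on $\beta$. They define the bounds
\begin{align*}
U(\beta)&=\min_{z\in Z}U_{\lambda_z}(\beta),\\
L(\beta)&=\max_{w\in\Delta_Z}\Big\{\sum_z w_zV_r^{\pi_z}(\beta):
\sum_z w_zV_c^{\pi_z}(\beta)\ge\tau\Big\}.
\end{align*}
We have $L\le V^*\le U$. The LP that defines $L$ has only $K+1$ rows, and a basic solution of it is a feasible mixture of at most $K+1$ stored policies.

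\begin{theorem}\label{thm:grid}
Let $\epsilon_k=4KdR\min\{1/k,\,n/k^2\}$ and $\beta\in B_d$. Suppose that, for all $\lambda\ge0$,
\begin{equation}\label{eq:loc}
U_\lambda(\beta)\le U_{\lambda_c}(\beta)+\epsilon_k
\ \Longrightarrow\ \|\lambda-\lambda_c\|_\infty\le R .
\end{equation}
Then the LP that defines $L(\beta)$ is feasible, and
\[
U(\beta)-L(\beta)\le\epsilon_k .
\]
\end{theorem}
\begin{proof}
\emph{Step 1: the grid points give complementary triples.}
The gradient of the objective of \eqref{eq:qp} at $\rho_z$ is $r+C^\top\lambda_z$. By first-order optimality, $\pi_z$ is optimal for the reward $r+\lambda_z^\top c$ from $\mu$. All entries of $\mu$ are positive, so $\pi_z$ is $\lambda_z$-greedy. Hence $(\lambda_z,\pi_z,\nu_z)$ is a complementary triple. Denote its residual by $F_z$. The identity $\lambda_z-\kappa\nu_z=q_z(\rho_z)$ becomes
\begin{equation}\label{eq:minty}
\frac{\lambda_z-\lambda_c}{R}+\frac{F_z(\mu)}{\alpha}=z .
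\end{equation}
Comparing both $\mu$ and $\beta$ with $\beta_0$, we also have
\begin{equation}\label{eq:close}
\|F_z(\mu)-F_z(\beta)\|_\infty\le md+d\le\alpha .
\end{equation}

\emph{Step 2: an estimate within one cell.}
Let $z,z'$ be vertices of the same grid cell, so that $\|z-z'\|_2\le4\sqrt K/k$. For a vector $\theta\ge0$ in $\Real^n$, put
\begin{align*}
J_{zz'}(\theta)&=(\lambda_z-\lambda_{z'})^\top\big(F_z(\theta)-F_{z'}(\theta)\big)\\
&=\theta^\top G+\lambda_z^\top\nu_{z'}+\lambda_{z'}^\top\nu_z ,
\end{align*}
where $G(s)=(\lambda_z-\lambda_{z'})^\top(V_c^{\pi_z}(s)-V_c^{\pi_{z'}}(s))$. Adding the optimality inequalities of the two greedy policies gives $G(s)\ge0$. Also $G(s)\le\|\lambda_z-\lambda_{z'}\|_1$.

By \eqref{eq:minty}, the vectors $(\lambda_z-\lambda_{z'})/R$ and $(F_z(\mu)-F_{z'}(\mu))/\alpha$ sum to $z-z'$. Their inner product is $J_{zz'}(\mu)/(\alpha R)\ge0$. Therefore
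\begin{align*}
\|\lambda_z-\lambda_{z'}\|_1&\le\sqrt K\,R\,\|z-z'\|_2\le4KR/k,\\
J_{zz'}(\mu)&\le\tfrac14\alpha R\,\|z-z'\|_2^2\le8KdRm/k^2 .
\end{align*}
Since $J_{zz'}(\beta)=J_{zz'}(\mu)+(\beta-\mu)^\top G$, it follows that
\[
J_{zz'}(\beta)\le\frac{8KdRm}{k^2}+\frac{4KR}{k}\|(\beta-\mu)_+\|_1 .
\]
If $k\ge n$, then $\beta\le\beta_0+d\one=\mu$ and the last term vanishes. Otherwise $m=1$, $\|(\beta-\mu)_+\|_1\le d$ and $k\ge2$, so the right side is at most $8KdR/k$. In both cases
\begin{equation}\label{eq:cell}
J_{zz'}(\beta)\le2\epsilon_k .
\end{equation}

\emph{Step 3: choice of the mixture.}
For $x\in[-2,2]^K$, let $w_z(x)$ be the multilinear interpolation weights of the grid. They depend continuously on $x$, form a probability vector supported on the vertices of one cell, and satisfy $\sum_zw_z(x)z=x$. Let $\bar\lambda(x)$, $\bar F(x)$ and $\bar V(x)$ be the averages of $\lambda_z$, $F_z(\beta)$ and $V_r^{\pi_z}(\beta)$ with these weights. By \eqref{eq:minty} and \eqref{eq:close},
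\begin{equation}\label{eq:interp}
\Big\|\frac{\bar\lambda(x)-\lambda_c}{R}+\frac{\bar F(x)}{\alpha}-x\Big\|_\infty\le1 .
\end{equation}

As in the usual existence proof for variational inequalities, map $x$ to the projection of $x-\bar F(x)$ onto $[-2,2]^K$. By Brouwer's theorem this map has a fixed point $x$. From now on, everything is evaluated at this point.

If $\bar F_i<0$, then $x_i=2$, and \eqref{eq:interp} gives $(\bar\lambda-\lambda_c)_i>R$. If $\bar F_i>0$, then $x_i=-2$ and $(\bar\lambda-\lambda_c)_i<-R$. Consequently,
\begin{gather}
\bar\lambda^\top\bar F\le\lambda_c^\top\bar F,\label{eq:sign}\\
\bar F\ne0\ \Longrightarrow\ \|\bar\lambda-\lambda_c\|_\infty>R.\label{eq:far}
\end{gather}

\emph{Step 4: feasibility and accuracy.}
Expanding the products and using \eqref{eq:cell},
\[
\sum_zw_z\lambda_z^\top F_z(\beta)-\bar\lambda^\top\bar F
=\frac12\sum_{z,z'}w_zw_{z'}J_{zz'}(\beta)\le\epsilon_k .
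\]
Convexity and the equality case of \eqref{eq:triple} then give
\begin{equation}\label{eq:chain}
U_{\bar\lambda}(\beta)\le\sum_zw_zU_{\lambda_z}(\beta)
\le\bar V+\bar\lambda^\top\bar F+\epsilon_k .
\end{equation}
By \eqref{eq:sign}, and by \eqref{eq:triple} with $\lambda'=\lambda_c$, the right side is at most $U_{\lambda_c}(\beta)+\epsilon_k$. So \eqref{eq:loc} gives $\|\bar\lambda-\lambda_c\|_\infty\le R$, and \eqref{eq:far} forces $\bar F=0$. This means that
\[
\sum_zw_zV_c^{\pi_z}(\beta)=\tau+\sum_zw_z\nu_z\ge\tau .
\]
The mixture is thus feasible, and $L(\beta)\ge\bar V$. Finally, \eqref{eq:chain} gives $U(\beta)\le\bar V+\epsilon_k$.
\end{proof}

Condition \eqref{eq:loc} holds on the whole ball for two explicit choices of the parameters.

\begin{proposition}\label{prop:choices}
The following hold for every $\beta\in B_d$.

(a) Suppose that all of $B_d$ has margin $\xi\le1$. With $\lambda_c=0$, $R=2/\xi$ and $k\ge8K/\xi$,
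\[
U(\beta)-L(\beta)\le(8Kd/\xi)\min\{1/k,\,n/k^2\}.
\]

(b) Suppose that $\Gamma=\Gamma(2Kd)\in(0,\infty)$. With $\lambda_c=\lambda_0$, $R=3\Gamma$ and $k\ge12K$,
\[
U(\beta)-L(\beta)\le12Kd\,\Gamma\min\{1/k,\,n/k^2\}.
\]
\end{proposition}
\begin{proof}
In (a), $\epsilon_k\le1$ and $U_0(\beta)\le1$, so \eqref{eq:slater} implies \eqref{eq:loc}. In (b), $\epsilon_k\le d\,\Gamma$. Lemma~\ref{lem:shift} and \eqref{eq:growth} with $t=2Kd$ give
\[
U_\lambda(\beta)-U_{\lambda_0}(\beta)\ge d\big(\|\lambda-\lambda_0\|_1-2\Gamma\big),
\]
which again implies \eqref{eq:loc}.
\end{proof}

With $d=1$, part (a) covers the entire simplex. To compare these bounds with all other affine bounds, we use the following quantity.

\begin{definition}
Suppose that all of $B_d$ is feasible. The \emph{optimal error} $\mathcal E_N$ is the infimum of
\[
\max_{\beta\in B_d}\Big[\min_{j\in[N]}A_j(\beta)-V^*(\beta)\Big]
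\]
over all affine functions $A_1,\dots,A_N$ with $A_j\ge V^*$ on $B_d$.
\end{definition}

\begin{corollary}\label{cor:rate}
Let $N\ge1$. The constants below depend only on their subscripts.

(a) If all of $B_d$ has margin $\xi\le1$, then $\mathcal E_N\le C_{K,\xi}\,d\,\omega$.

(b) If $\Gamma(2Kd)<\infty$, then $\mathcal E_N\le C_K\,d\,\Gamma(2Kd)\,\omega$. In the setting of Theorem~\ref{thm:avg} with $t=2Kd$,
\[
\mathbb E\,\mathcal E_N\le\frac{2KC_K}{\xi\ell}\,d^2\omega .
\]
\end{corollary}
\begin{proof}
Let $k=\lfloor N^{1/K}\rfloor-1$, so that the grid has at most $N$ points. If $k\ge2$, then $k\ge N^{1/K}/2$, and so $\min\{1/k,n/k^2\}\le4\omega$. This proves the bounds on $\mathcal E_N$ whenever Proposition~\ref{prop:choices} applies.

If $k$ is too small for that proposition, then $\omega\ge(k+2)^{-2}$ is bounded below by a constant, and the single bound $U_{\lambda_0}$ suffices. In (a), its error is at most $2d/\xi$ by Lemma~\ref{lem:shift} and \eqref{eq:slater}. In (b), its error is at most $d\,\Gamma(2Kd)$ by Theorem~\ref{thm:two}, which also covers the case $\Gamma(2Kd)=0$. The bound on the mean follows from \eqref{eq:avg}.
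\end{proof}

\subsection{Optimality of the Bounds}

The next theorem applies to all affine upper bounds, however they are computed.

\begin{theorem}\label{thm:lower}
Fix $K,N\ge1$ and $\gamma\in[0,1)$.

(a) For every $n\ge2K+2$ and $d\in(0,1]$, there are a CMDP with $n$ states and a nominal distribution such that
\[
\mathcal E_N\ge\frac{d\,\omega(N,n)}{1500K^3}.
\]

(b) For every $d\in(0,1/(8K)]$, there are a CMDP and a nominal distribution such that, for \emph{every} $\tau\in[\frac14,\frac12]^K$,
\[
\mathcal E_N\ge\frac{d^2N^{-1/K}}{400K^3}.
\]

In both cases, every initial distribution has margin $1/2$.
\end{theorem}
\begin{proof}
\emph{Step 1: construction.}
All states are absorbing. We describe an action by the pair of values (reward, utility vector) obtained by playing it forever. Its one-step values are $1-\gamma$ times this pair. For an integer $M\ge1$, put
\[
h=\frac1{2KM},\qquad b_j=(j-\tfrac12)h,\qquad p=\frac d{4K}.
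\]
There are three kinds of states, $KM+K+2$ in total.
\begin{itemize}
\item The \emph{probe} $(i,j)$, for $i\in[K]$ and $j\in[M]$, has the actions $(1-b_jx-h(x-\frac12)^2,\ xe_i)$ for $x\in[0,1]$.
\item The $K+1$ \emph{tuning states} have the actions $(1,0),(1,e_1),\dots,(1,e_K)$, one each.
\item The \emph{base state} $o$ has the action $(1,\frac12\one)$ in case (a). In case (b), it has the actions $(1-\|x\|_2^2/(4K),\ x)$ for $x\in[0,1]^K$.
\end{itemize}
Every state also has the action $(0,\one)$. This gives margin $1/2$ whenever $\tau\le\frac12\one$. We take $\beta_0$ to be the point mass at $o$. In case (a), we set $\tau=(\frac{1-d}2+2p)\one\le\frac12\one$.

Write $\tilde W_\lambda$ and $\tilde U_\lambda$ for the quantities of this model. The finite CMDP is obtained by restricting $x$ to a fine grid. Let $D=\{\lambda\ge0:\|\lambda\|_1\le2\}$. For any $\eta>0$, uniform continuity gives a grid for which
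\begin{equation}\label{eq:finite}
\tilde U_\lambda-\eta\le U_\lambda\le\tilde U_\lambda
\quad\text{on }\Delta_\X,\text{ for all }\lambda\in D .
\end{equation}
This grid does not depend on $\tau$.

\emph{Step 2: reduction to dual bounds.}
Let $A$ be affine with $A\ge V^*$ on $B_d$. By \eqref{eq:dual} and \eqref{eq:slater},
\[
\max_{\beta\in B_d}\min_{\lambda\in D}\big[U_\lambda(\beta)-A(\beta)\big]\le0.
\]
The bracket is continuous, affine in $\beta$ and convex in $\lambda$, and both sets are compact and convex. The minimax theorem therefore gives $\lambda\in D$ with $U_\lambda\le A$ on $B_d$. So it suffices to consider bounds $U_{\lambda^1},\dots,U_{\lambda^N}$ with all multipliers in $D$.

\emph{Step 3: a cube of multipliers.}
Let $\Lambda_0=[0,1/(2K)]^K$. For $\lambda\in\Lambda_0$, the action $(0,\one)$ has Lagrangian value at most $1/2$, and every other action has value at least $1/2$. We may thus ignore it when choosing greedy actions. At $o$, a greedy action has utility $x^o(\lambda)=\frac12\one$ in case (a), and $x^o(\lambda)=2K\lambda$ in case (b). Define
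\[
\Lambda=\{\lambda\in\Lambda_0:\tau-(1-d)x^o(\lambda)\in[p,3p]^K\}.
\]
In case (a), $\Lambda=\Lambda_0$, and we put $\sigma=1/(2K)$. In case (b), $\tau_i-3p\ge0$ and $\tau_i-p\le1-d$. So $\Lambda$ is a cube of side $p/(K(1-d))$, and we put $\sigma=d/(4K^2)$.

In both cases the side of $\Lambda$ is at least $\sigma$. Let $\delta=\sigma N^{-1/K}/3$. Since $N(2\delta)^K<\sigma^K$, comparing volumes gives a point $\lambda\in\Lambda$ at $\ell_\infty$-distance at least $\delta$ from each of $\lambda^1,\dots,\lambda^N$.

\emph{Step 4: a distribution on which all $N$ bounds are loose.}
For each $i$, choose $j_i$ with $|\lambda_i-b_{j_i}|\le h/2$. At the probe $(i,j_i)$, the $\lambda$-greedy action is
\[
x_i=\frac12+\frac{\lambda_i-b_{j_i}}{2h}\in\Big[\frac14,\frac34\Big].
\]
Put $y=\tau-(1-d)x^o(\lambda)-px$, which lies in $[0,3p]^K$. Let $\beta$ give mass $1-d$ to $o$, mass $p$ to each probe $(i,j_i)$, and mass $y_i$ to the tuning state with utility $e_i$. The remaining mass, $3Kp-\sum_iy_i\ge0$, goes to the tuning state with utility $0$.

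Then $\beta\in B_d$, and the utility vectors $v_s$ of the chosen greedy actions satisfy $\sum_s\beta(s)v_s=\tau$. Hence, for any $\lambda'\ge0$,
\begin{multline*}
\tilde U_{\lambda'}(\beta)-\tilde U_\lambda(\beta)\\
=\sum_s\beta(s)\big[\tilde W_{\lambda'}(s)-\tilde W_\lambda(s)-(\lambda'-\lambda)^\top v_s\big].
\end{multline*}
Every bracket is nonnegative.

Let $\lambda'$ be one of the $N$ multipliers, and pick $i$ with $|\lambda'_i-\lambda_i|\ge\delta$. At the probe $(i,j_i)$, the action $x_i+u$ is available for $|u|\le1/4$. It shows that the bracket there is at least $u(\lambda'_i-\lambda_i)-hu^2$. Choose $|u|=\min\{1/4,\delta/(2h)\}$, with the sign of $\lambda'_i-\lambda_i$. The bracket is then at least $|u|\delta/2$. Since $V^*(\beta)\le U_\lambda(\beta)$, \eqref{eq:finite} yields
\begin{equation}\label{eq:master}
\mathcal E_N\ge p\min\Big\{\frac\delta8,\frac{\delta^2}{4h}\Big\}-\eta .
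\end{equation}

\emph{Step 5: choice of $M$.}
In case (a), take $M=\lfloor(n-K-2)/K\rfloor\ge1$, and add copies of a tuning state to reach $n$ states. We have $n<K(M+4)\le5KM$ and $h=\sigma/M$. So \eqref{eq:master} gives
\begin{align*}
\mathcal E_N+\eta&\ge\frac d{8K^2}\min\Big\{\frac{N^{-1/K}}{24},\frac{MN^{-2/K}}{36}\Big\}\\
&\ge\frac{d\,\omega}{1440K^3}.
\end{align*}
In case (b), take $M$ so large that $h\le2\delta$. Then
\[
\mathcal E_N+\eta\ge\frac{p\delta}8=\frac{d^2N^{-1/K}}{384K^3}.
\]
Choosing $\eta$ small enough completes the proof.
\end{proof}

Together with Corollary~\ref{cor:rate}, this determines the rates. Fix $K$ and $\xi\le1/2$. The supremum of $\mathcal E_N$ over CMDPs with $n\ge2K+2$ states and margin $\xi$ on $B_d$ is
\[
\Theta\big(d\min\{N^{-1/K},\,nN^{-2/K}\}\big).
\]
Now let $\tau$ be uniform on $[\frac14,\frac12]^K$ and $d\le1/(8K)$. The supremum of $\mathbb E\,\mathcal E_N$, over CMDPs of any size in which $\beta_0$ has margin $1/2$ at these thresholds, is $\Theta(d^2N^{-1/K})$. In both statements the number of actions is finite but unrestricted.

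\subsection{Comparison with Earlier Bounds}

Table~\ref{tab:compare} lists the guaranteed gap between the upper and lower bounds on $B_d$. The row labeled Slater is the standard estimate $|V^*(\beta)-V^*(\beta_0)|\le d(1+1/\xi)$, which follows from \eqref{eq:dual} and \eqref{eq:slater}. The concavity lower bound of \cite{to} averages the optimal values at the point masses. It is finite only if those it uses are feasible, and it need not be exact even at $\beta_0$.

\begin{table}[h]
\centering
\begin{tabular}{@{}lccc@{}}
\toprule
Method & Solves & Worst gap & Mean gap\\
\midrule
Duality \cite{to} & $1$ & \multicolumn{2}{c}{no lower bound}\\
Perturbation \cite{to} & $1$ & \multicolumn{2}{c}{valid only near $\beta_0$}\\
Concavity \cite{to} & $n+1$ & \multicolumn{2}{c}{need not vanish as $d\to0$}\\
Slater & $1$ & $O(d)$ & $O(d)$\\
Theorem~\ref{thm:two} & $2K+1$ & $O(d)$ & $O(d^2)$\\
Theorem~\ref{thm:grid} & $N+2K+1$ & $O(d\,\omega)$ & $O(d^2\omega)$\\
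\bottomrule
\end{tabular}
\caption{Gaps for fixed $K$ and margin. Means are over a fixed cube of thresholds. In the last row, $N$ of the solves are the quadratic programs \eqref{eq:qp}.}
\label{tab:compare}
\end{table}

\section{Applications to Regret Problems}

We first return to a problem posed in \cite{to}, where the duality bound was used to find an inner approximation.

\begin{problem}
For a policy $\pi$, describe the set $\mathcal R_\epsilon$ of those $\beta\in B_d$ at which $\pi$ is feasible and has regret at most $\epsilon$.
\end{problem}

\begin{proposition}
Let $(\hat U,\eta)$ be $(U_{\lambda_0},d\,\Gamma(t))$ in the setting of Theorem~\ref{thm:two}, or $(U,\epsilon_k)$ in the setting of Proposition~\ref{prop:choices}. Define
\[
P_\epsilon=\{\beta\in B_d:V_c^\pi(\beta)\ge\tau,\ \hat U(\beta)-V_r^\pi(\beta)\le\epsilon\}.
\]
Then $P_\epsilon\subseteq\mathcal R_\epsilon\subseteq P_{\epsilon+\eta}$.
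\end{proposition}
\begin{proof}
Both inclusions follow from $\hat U-\eta\le V^*\le\hat U$ on $B_d$.
\end{proof}

With the first choice, $P_\epsilon$ is the polytope of \cite[Prop.~1]{to} for $W^*=W_{\lambda_0}$, restricted to $B_d$. Relaxing one of its inequalities by $\eta$ turns it into an outer approximation, and for $t=Kd$ the mean of $\eta$ is $O(d^2)$.

\begin{remark}
The paper \cite{to} also bounds the largest regret of $\pi$ over a polytope $B$ on which $\pi$ is feasible. That number is exactly the value of one LP: maximize $r^\top\rho-V_r^\pi(\beta)$ jointly over $\beta\in B$ and $\rho\ge0$, subject to $\Psi\rho=\beta$ and $C\rho\ge\tau$. Indeed, maximizing over $\rho$ first gives $V^*(\beta)-V_r^\pi(\beta)$.
\end{remark}

When the nominal policy is no longer adequate, it has to be replaced.

\begin{problem}
Find a small set of policies such that, for each $\beta\in B_d$, some mixture of them is feasible and has small regret.
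\end{problem}

Proposition~\ref{prop:choices} solves this to any accuracy with $(k+1)^K$ policies. For regret of second order on average, $2K$ policies suffice.

\begin{proposition}
Let $\Gamma=\Gamma(2Kd)<\infty$. There are $2K$ policies such that, for every $\beta\in B_d$, some mixture of them is feasible and has regret at most $4Kd\,\Gamma$. In the setting of Theorem~\ref{thm:avg} with $t=2Kd$, this bound has mean at most $8K^3d^2/(\xi\ell)$.
\end{proposition}
\begin{proof}
For each $u\in\{\pm Kd\,e_i:i\in[K]\}$, solve the CMDP at $(\beta_0,\tau+u)$, which is feasible because $\Gamma<\infty$. Let $\pi_u$ and $\lambda_u$ be an optimal policy and multiplier. By complementary slackness, $\pi_u$ uses only $\lambda_u$-greedy actions at the states it visits. Choose such actions at the other states too. With $\nu_u=V_c^{\pi_u}(\beta_0)-\tau-u$, we obtain a complementary triple. Its residual $F_u=F_u(\beta)$ satisfies $\|F_u-u\|_\infty\le d$, and hence $\|F_u\|_1\le2Kd$.

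For every $x\in\Real^K$, some $u$ has
\[
x^\top F_u\ge Kd\|x\|_\infty-d\|x\|_1\ge0 .
\]
Thus $0$ cannot be strictly separated from the vectors $F_u$, so $\sum_uw_uF_u=0$ for some probability vector $w$. The corresponding mixture is feasible.

Put $x_u=\lambda_u-\lambda_0$. Inequality \eqref{eq:coord} with $t=2Kd$, and the optimality of $\lambda_u$ at $\tau+u$, give
\begin{align*}
2Kd(\|x_u\|_\infty-\Gamma)&\le U_{\lambda_u}(\beta_0)-U_{\lambda_0}(\beta_0)\\
&\le u^\top x_u\le Kd\|x_u\|_\infty .
\end{align*}
So $\|x_u\|_\infty\le2\Gamma$. By the equality case of \eqref{eq:triple} and $\sum_uw_uF_u=0$, the reward of the mixture is
\[
\sum_uw_u\big[U_{\lambda_u}(\beta)-x_u^\top F_u\big]\ge V^*(\beta)-4Kd\,\Gamma .
\]
The bound on the mean follows from \eqref{eq:avg}.
\end{proof}

\section{Examples}

Both examples are solved in closed form. They have $K=1$, $\gamma=0$ and absorbing states, and actions are written as (reward, utility).

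\subsection{A Case Where the Certificate Is Exact}\label{sec:exact}

State 1 has the actions $(1,0)$ and $(0,1)$. State 2 has only $(0,1)$, and state 3 has only $(0,0)$. Whenever the problem is feasible,
\[
V^*(\beta,\tau)=\beta(1)-(\tau-\beta(2))_+ .
\]
Take $\beta_0=(\frac12,\frac14,\frac14)$, $d\le\frac14$ and $\tau\in[0,\frac12]$. Then
\[
d\,\Gamma(d)=\big(d-|\tau-\tfrac14|\big)_+ .
\]
For $\tau\le\frac14$, take $\lambda_0=0$ and move mass $d$ from state 2 to state 3. For $\tau>\frac14$, take $\lambda_0=1$ and move it the other way. In each case the lower bound in \eqref{eq:two} holds with equality. The worst error of the duality bound is therefore $d$ at $\tau=\frac14$, while its mean over $[0,\frac12]$ is $2d^2$.

\subsection{The Perturbation Bound Is Local}\label{sec:local}

Let $\tau=\frac12$ and let $\eta>0$ be small. State 1 has the actions $(1,0)$ and $(0,\eta)$, and state 2 has the actions $(1,1)$ and $(0,1)$. At $\beta_0=(\frac12-\eta,\frac12+\eta)$, the first action is optimal in both states, the constraint is slack, and $V^*(\beta_0)=1$.

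The optimal basis matrix is invertible and does not depend on $\eta$, and the nonbasic columns are bounded. So the constant in the perturbation bound of \cite{to} stays bounded as $\eta\to0$. Take $\beta_1(1)=1/(2-2\eta)$, so that $\|\beta_1-\beta_0\|=O(\eta)$. That bound would give $V^*(\beta_1)\ge1-O(\eta)$. However, feasibility at $\beta_1$ forces the second action in state 1, so $V^*(\beta_1)=\beta_1(2)<\frac12$.

The perturbation bound, which is stated in \cite{to} for all shifts, therefore needs a further hypothesis, such as that the optimal basis does not change. Theorem~\ref{thm:two} remains valid across changes of basis.

\section{Conclusion}

The duality bound for CMDPs becomes two-sided after $2K$ further solves, and its error is quadratic in the size of the shift on average over the thresholds. With $N$ affine bounds, the optimal worst-case error is of order $d\min\{N^{-1/K},nN^{-2/K}\}$, and mixtures of $N$ stored policies reach this accuracy without violating a constraint. The average rate $d^2N^{-1/K}$ is optimal when the number of states is unrestricted. Its sharp form for a given $n$ remains open, as does the best dependence of the constants on $K$ and on the margin.

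\end{document}
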